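# Generalized Sobolev Transport Bounds Orlicz-Wasserstein: The Exact Constant on Every Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Sobolev transport (GST) was introduced by Le, Nguyen and Fukumizu as a fast substitute for the Orlicz-Wasserstein distance (OW) on a graph. However, their link between the two covers only the linear cost on a tree. We ask whether a small GST forces a small OW for the same $N$-function $\Phi$. When one input measure dominates the length measure, we prove that $W_\Phi\le\kappa\,\mathcal{GS}_\Phi$ on every tree, where $\kappa$ is a fractional variant of the Horton-Strahler number. For every tree shape and every non-doubling $\Phi$, including the exponential functions used with GST in practice, $\kappa$ is exactly the best constant. On an arbitrary graph with $n$ nodes, the constant $2+\log_4 n$ suffices. We also determine all pairs of $N$-functions that admit a constant independent of the graph. For instance, the sub-Gaussian GST uniformly controls the OW of growth $\exp(t^{2/3})$, and no stronger one.

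## 1. Introduction

Optimal transport compares two measures through the distances that mass must travel. The Orlicz-Wasserstein distance (OW) (Sturm, 2011) evaluates these distances in an Orlicz norm. With an exponential $N$-function, it detects small amounts of mass that travel far. This property is used by Guha et al. (2023) for mixture models and by Altschuler & Chewi (2023) for sampling.

OW is expensive to compute. For measures on a graph, Le et al. (2024) extend the Sobolev transport (ST) of Le et al. (2022) to the generalized Sobolev transport (GST), which requires only a scalar minimization. They present GST as a variant of OW, and show that the two agree on a tree in the limit case $\Phi(t)=t$. The corresponding comparison in Le et al. (2025) concerns the same case. For a genuine $N$-function, the two distances measure different things. GST is a norm of the mass crossing each point, while OW is a norm of the distance covered by each particle. It is therefore unclear whether GST retains the tail control that motivates OW.

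Related inequalities are known in smooth spaces. Peyre (2018) bounds $W_2$ by twice a dual Sobolev norm, and Ledoux (2017) obtains the constant $p$ for $W_p$. Bobkov & Götze (2025) extend Ledoux's estimate to a class of convex costs. Sodin & Tsirelson (2008) bound the $W_\infty$ distance to Lebesgue measure, with a constant depending on the dimension. On an interval, the $W_p$ distance to the uniform measure equals the dual Sobolev norm (Graham, 2020). Ledoux's constant diverges as $p\to\infty$, and the other results do not describe the effect of branching. We show that for exponential $N$-functions, branching alone determines the best constant.

**Contribution.** We obtain three main results.

- We define a branching index $\kappa$ of a tree. We construct one coupling that gives $W_\Phi\le\kappa\,\mathcal{GS}_\Phi$ for all $N$-functions at once.
- We prove that $\kappa$ is the optimal constant for each tree shape and each non-doubling $N$-function.
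- We characterize the pairs $(\Phi,\Theta)$ for which $\mathcal{GS}_\Theta$ controls $W_\Phi$ uniformly over graphs, and identify the best constant within a factor $4$.

**Organization.** §2 fixes notation. §3 states the comparison and its optimality. §4 treats graphs with cycles, pairs of $N$-functions, ST and the reverse inequality. §5 gives examples, and §6 concludes. All proofs are in Appendix A.

## 2. Preliminaries

This section recalls the graph setting and the two distances.

### 2.1. Graph and measures on graph

**Graph.** Let $\mathbb G=(V,E)$ be a finite connected graph with at least one edge and with edge lengths $w_e>0$. Points inside edges belong to $\mathbb G$. We write $d$ for the graph metric and $\omega$ for the length measure. Unless stated otherwise, $\mathbb G$ is a tree with $L$ leaves, and $[x,y]$ is the path from $x$ to $y$. Given a root $z_0$, let $\Lambda(z)=\{y: z\in[z_0,y]\}$.

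**Measures.** Throughout, $\mu$ and $\nu$ are finite nonnegative Borel measures of equal mass, and
$$h(z):=\mu(\Lambda(z))-\nu(\Lambda(z)).$$
On a tree, $|h|$ does not depend on the root, up to an $\omega$-null set.

### 2.2. Orlicz norms, GST and OW

**$N$-functions.** These are the convex, strictly increasing functions $\Phi$ on $[0,\infty)$ for which $\Phi(t)/t$ tends to $0$ at $0$ and to $\infty$ at $\infty$. The complementary function is $\widetilde\Phi(t)=\sup_{a\ge0}(at-\Phi(a))$. We call $\Phi$ *doubling* if $\limsup_{t\to\infty}\Phi(2t)/\Phi(t)<\infty$. The experiments of Le et al. (2024) use
$$\Phi_1(t)=e^t-t-1,\qquad \Phi_2(t)=e^{t^2}-1,$$
and neither is doubling. The Luxemburg norm for a measure $m$ is
$$\|g\|_{L_\Phi(m)}=\inf\Big\{\lambda>0:\int\Phi(|g|/\lambda)\,\mathrm dm\le1\Big\}.$$

**Orlicz-Wasserstein.** This is $W_\Phi(\mu,\nu)=\inf_\pi\|d\|_{L_\Phi(\pi)}$, where $\pi$ ranges over the couplings of $\mu$ and $\nu$. For $\Phi(t)=t^p$ it is $W_p$.

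**Generalized Sobolev transport.** We work with the formula of Le et al. (2024, Theorem 3.3):
$$\mathcal{GS}_\Phi(\mu,\nu)=\inf_{k>0}\frac1k\Big(1+\int_{\mathbb G}\Phi(k|h|)\,\mathrm d\omega\Big).\tag{1}$$
The right side is the Orlicz norm of $h$. Hence (Rao & Ren, 1991)
$$\|h\|_{L_\Phi(\omega)}\le\mathcal{GS}_\Phi(\mu,\nu)\le2\|h\|_{L_\Phi(\omega)}.\tag{2}$$
The ST of order $p$ is $\mathcal S_p(\mu,\nu)=\|h\|_{L^p(\omega)}$.

## 3. Bounding OW by GST

In this section, we introduce the branching index and show that it is the exact comparison constant.

**Branching index.** Each edge gives two directed edges, $e$ and its reverse $\bar e$. A *successor* of $e$ is a directed edge $e'\neq\bar e$ whose tail is the head of $e$. We then write $e\to e'$.

**Definition 3.1** (Branching index). If the head of $e$ is a leaf, set $\kappa_e=1$. Otherwise, let $\kappa_e$ be the unique solution of
$$\sum_{e':\,e\to e'}(\kappa_{e'}+1-\kappa_e)_+=1.\tag{3}$$
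The branching index of the tree is $\kappa=\kappa(\mathbb G):=\max_e\kappa_e$.

The left side of (3) is continuous in $\kappa_e$ and strictly decreasing while positive, so the definition makes sense. Each term is at most $1$, which gives $1\le\kappa_{e'}\le\kappa_e$. The index does not depend on the edge lengths or on the root.

For two successors with values $a$ and $b$, (3) reads $\kappa_e=\max\{a,b,(a+b+1)/2\}$. The same averaging rule appears in the randomized Littlestone dimension of Filmus et al. (2023).

**Theorem 3.2** (GST bounds OW). *Suppose that $\mu\ge\omega$. Then there is a coupling $\pi$ of $\mu$ and $\nu$ such that*
$$\int(d-\kappa r)_+\,\mathrm d\pi\le\int_{\mathbb G}(|h|-r)_+\,\mathrm d\omega\qquad\text{for all }r>0.\tag{4}$$
*Consequently, for every $N$-function $\Phi$,*
$$W_\Phi(\mu,\nu)\le\kappa\,\|h\|_{L_\Phi(\omega)}\le\kappa\,\mathcal{GS}_\Phi(\mu,\nu).\tag{5}$$

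See Appendix A.2 for the proof.

The coupling obeys a first-in-first-out rule: mass that starts on the route of a particle travels at least as far as that particle still has to go. A long route therefore accumulates traffic, and the traffic can stay small only by splitting at nodes. Equation (3) describes the most efficient way to split it.

**Theorem 3.3** (Exact constant). *Fix a tree $(V,E)$ and a non-doubling $N$-function $\Phi$. Then*
$$\sup\frac{W_\Phi(\omega,\nu)}{\mathcal{GS}_\Phi(\omega,\nu)}=\kappa,$$
*where the supremum is over positive edge lengths with sum $1$ and probability measures $\nu\ne\omega$.*

See Appendix A.3 for the proof.

**Remark 3.4** (The hypothesis on $\mu$). Some lower bound on the density is necessary. For $\mu=\delta_x$ and $\nu=(1-\varepsilon)\delta_x+\varepsilon\delta_y$, GST is proportional to $\varepsilon$. On the other hand, $W_\Phi=d(x,y)/\Phi^{-1}(1/\varepsilon)$, which is not $O(\varepsilon)$.

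If only $\mu\ge a\omega$ with $0<a\le1$, multiplying all lengths by $a$ gives $W_\Phi\le(\kappa/a)\,\mathcal{GS}_\Phi$. Moreover, GST depends only on $\mu-\nu$. Hence arbitrary inputs satisfy
$$W_\Phi(\mu+\omega,\nu+\omega)\le\kappa\,\mathcal{GS}_\Phi(\mu,\nu).$$

For measures on nodes, the bound holds up to the mesh size.

**Corollary 3.5** (Discrete case). *Let $\mu,\nu$ be probability measures with $\mu(\{v\})\ge\frac12\sum_{e\ni v}w_e$ for all $v\in V$. Then*
$$W_\Phi(\mu,\nu)\le\kappa\,\mathcal{GS}_\Phi(\mu,\nu)+\frac{(\kappa+1)\max_ew_e}{2\,\Phi^{-1}(1)}.$$

See Appendix A.4 for the proof.

## 4. Properties of the Comparison

We now estimate $\kappa$, extend the bound to graphs with cycles, and determine what remains true uniformly over all graphs.

**Size of the index.** The Horton-Strahler number (Strahler, 1957) is defined by a similar recursion. Set $S_e=1$ if the head of $e$ is a leaf. Otherwise, let $m$ be the largest value among the successors. Set $S_e=m+1$ if this value occurs at least twice, and $S_e=m$ if it occurs once. Let $S=\max_eS_e$.

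**Proposition 4.1.** *We have $(S+1)/2\le\kappa\le S$ and $\kappa\le1+\log_4(L-1)$. The last bound is attained by every complete binary tree with one extra edge attached at its root.*

See Appendix A.5 for the proof.

**Graphs with cycles.** Suppose that every node has a unique shortest path to $z_0$. Each edge outside the shortest-path tree then contains exactly one point with two shortest paths. We fix either of them and define GST by (1).

**Corollary 4.2** (General graphs). *On any such graph, if $\mu\ge\omega$, then every $N$-function satisfies*
$$W_\Phi(\mu,\nu)\le(2+\log_4|V|)\,\mathcal{GS}_\Phi(\mu,\nu).$$

See Appendix A.6 for the proof. By Theorem 3.3 and Proposition 4.1, this function of $|V|$ is optimal up to an additive constant.

**Different $N$-functions.** A constant independent of the graph may require a stronger $N$-function on the GST side. Let $C(\Phi,\Theta)\in[0,\infty]$ be the least constant such that $W_\Phi\le C\,\mathcal{GS}_\Theta$ for all trees and all probability measures $\mu,\nu$ with $\mu\ge\omega$. Allowing cycles does not change this number (Appendix A.6). Define
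$$Qg(s):=\int_s^1g(u)\,\frac{\mathrm du}{u},\qquad0<s<1.$$
Let $\|Q\|$ be its norm from $L_\Theta(0,1)$ to $L_\Phi(0,1)$, both with the Luxemburg norm.

**Theorem 4.3** (Graph-independent bounds). *For all $N$-functions $\Phi$ and $\Theta$,*
$$\tfrac14\|Q\|\le C(\Phi,\Theta)\le\|Q\|.$$
*In particular, $C(\Phi,\Theta)<\infty$ if and only if there are $c,t_0>0$ such that*
$$t\int_{t_0}^t\frac{\widetilde\Theta(s)}{s^2}\,\mathrm ds\le\widetilde\Phi(ct)\qquad\text{for all }t\ge t_0.\tag{6}$$

See Appendix A.7 for the proof. The equivalence of (6) with the boundedness of $Q$ is known (Cianchi, 2014). Our contribution is the two-sided reduction of the transport inequality to $Q$.

**Corollary 4.4.**

1. *$C(\Phi,\Phi)<\infty$ if and only if $\Phi$ is doubling.*
2. *Let $\Theta(t)=e^{t^q}-1$ with $q>1$, or let $\Theta=\Phi_1$ and $q=1$. Then $C(\Phi,\Theta)<\infty$ if and only if $\Phi(t)\le\exp(ct^{q/(q+1)})$ for some $c$ and all large $t$.*
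3. *$C(\Phi_1,\Theta)=C(\Phi_2,\Theta)=\infty$ for every $N$-function $\Theta$.*

See Appendix A.8 for the proof.

**Connection with Sobolev transport.** For powers, both the exponent and the branching limit the constant.

**Proposition 4.5.** *Fix a tree $(V,E)$ and $1<p<\infty$. Let $C_p$ be the least constant such that $W_p\le C_p\,\mathcal S_p$ for all edge lengths and all probability measures $\mu,\nu$ with $\mu\ge\omega$. Then*
$$\tfrac14\min\{p,\kappa\}\le C_p\le\min\{p,\kappa^{1-1/p}\}.$$

See Appendix A.9 for the proof. The bound $C_p\le p$ and the sufficiency of doubling in Corollary 4.4 are tree counterparts of the estimates of Peyre, Ledoux, and Bobkov and Götze. We do not claim them as new.

**Reverse inequality.** An upper bound on the density lets OW control GST, as in the Euclidean estimate of Loeper (2006). On a tree, the constant is linear in the number of leaves.

**Proposition 4.6.** *If $\mu\le\omega$, then $\mathcal{GS}_\Phi(\mu,\nu)\le L\,W_\Phi(\mu,\nu)$. For a fixed tree shape and a non-doubling $\Phi$, no constant below $L-1$ works for all edge lengths.*

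See Appendix A.10 for the proof. In particular,
$$\kappa^{-1}W_\Phi(\omega,\nu)\le\mathcal{GS}_\Phi(\omega,\nu)\le L\,W_\Phi(\omega,\nu).$$

## 5. Examples

**A single branching.** Take a star with legs of lengths $1,\frac12,\frac12$. Let $\mu=\omega$, and let $\nu$ put unit mass at the end of each short leg. Then $|h|\le1$ almost everywhere, but the tip of the long leg is at distance $\frac32$ from the support of $\nu$. This is the value of $\kappa$ for the three-leaf star.

**Values of the constant.** The table gives the best constant in $W_\Phi\le C\,\mathcal{GS}_\Phi$ for $\Phi_1$ and $\Phi_2$.

| Tree shape | Best constant |
|---|---|
| Path | $1$ |
| Star with $L$ leaves | $2-\frac1{L-1}$ |
| Complete binary tree of depth $k$, with an extra root edge | $1+\frac k2$ |

The largest graphs in the experiments of Le et al. (2024) have $10^4$ nodes. For that size, the constant in Corollary 4.2 is below $9$.

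**Growing graphs.** Uniformly over all graphs, $\mathcal{GS}_{\Phi_1}$ controls OW of growth $\exp(t^{1/2})$, and $\mathcal{GS}_{\Phi_2}$ controls OW of growth $\exp(t^{2/3})$. Both are best possible by Corollary 4.4.

## 6. Conclusion

When one measure has density bounded below, GST gives an upper bound for OW with the same $N$-function. For non-doubling functions, the optimal factor on a given tree shape is its branching index, which grows at most logarithmically with the size. A factor independent of the graph exists exactly under condition (6). Our exact constant is a worst case over edge lengths. For prescribed lengths, or for an individual graph with cycles, we prove only the upper bound.

---

## A. Detailed Proofs

### A.1. A first-in-first-out coupling

We select a $W_1$-optimal coupling by a secondary minimization, a device used by Ambrosio & Pratelli (2003). We need two known facts.

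- On a tree, $W_1(\mu,\nu)=\int|h|\,\mathrm d\omega$ (Evans & Matsen, 2012).
- Let $c$ be a lower semicontinuous cost with values in $[0,\infty]$ on a compact metric space. An optimal coupling of finite cost is concentrated on a $c$-cyclically monotone Borel set (Ambrosio et al., 2008, Theorem 6.1.4).

We identify a pair $(x,y)$ with the directed path from $x$ to $y$.

**Lemma A.1.** *There is a coupling $\pi$ of $\mu$ and $\nu$, concentrated on a Borel set $\Gamma$, with the following properties.*

*(a) No two paths in $\Gamma$ traverse a segment of positive length in opposite directions.*

*(b) For $\omega$-a.e. $z$, we have $\pi\{(x,y):z\in[x,y]\}=|h(z)|$.*

*(c) If $(x,y),(z,y')\in\Gamma$ and $z\in[x,y]\setminus\{x\}$, then $z\in[x,y']$ and $d(z,y')\ge d(z,y)$.*

*Proof.* The function $f(x)=-\int_{[z_0,x]}\operatorname{sgn}h\,\mathrm d\omega$ is $1$-Lipschitz. By Fubini's theorem,
$$\int f\,\mathrm d(\nu-\mu)=\int|h|\,\mathrm d\omega=W_1(\mu,\nu).$$
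Hence a coupling is $W_1$-optimal exactly when it is concentrated on the closed set
$$\Gamma_0=\{(x,y):f(y)-f(x)=d(x,y)\}.$$
Let $c=d^2$ on $\Gamma_0$ and $c=\infty$ elsewhere. This cost is lower semicontinuous and has a finite minimum over couplings. Let $\pi$ be a minimizer, and let $\Gamma\subset\Gamma_0$ be a $c$-cyclically monotone Borel set carrying it.

Along each path in $\Gamma_0$, the function $f$ increases at unit speed. This proves (a).

A path with exactly one endpoint in $\Lambda(z)$ contains $z$. Thus $\pi\{z\in[x,y]\}\ge|h(z)|$. Both sides have $\omega$-integral $W_1(\mu,\nu)$, which proves (b).

For (c), put $a=d(x,z)>0$, $b=d(z,y)$ and $b'=d(z,y')$. Then
$$f(y')-f(x)=a+b'\ge d(x,y').$$
Since $f$ is $1$-Lipschitz, equality holds. Therefore $z\in[x,y']$ and $(x,y')\in\Gamma_0$. Also $(z,y)\in\Gamma_0$. Cyclical monotonicity gives
$$(a+b)^2+b'^2\le(a+b')^2+b^2,$$
so $b\le b'$. ∎

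### A.2. Proof for Theorem 3.2

Take $\pi$ and $\Gamma$ from Lemma A.1. Fix $r>0$ and put $k_e=r\kappa_e\ge r$. We attach a potential to each end of each directed edge. We then compare the potentials along edges and across nodes.

**Step 1: notation.** Parametrize a directed edge $e$ by $t\in[0,w_e]$, starting from its tail. Let $\Gamma_e$ consist of the paths in $\Gamma$ that traverse a segment of $e$ of positive length in the direction of $e$.

For such a path, extend the coordinate $t$ isometrically along the whole path. Let $\alpha$ and $\beta$ be the coordinates of its start and its end. Then $\alpha<w_e$, $\beta>0$, and its length is $\beta-\alpha$. We say that the path *starts on $e$* if $\alpha\ge0$. Every path of positive length starts on exactly one directed edge.

For $0\le t\le w_e$ and $a\ge t$, define
$$q_e(t,a)=\pi\{\Gamma_e:\ \alpha<t,\ \beta>a\},\qquad \tau_e(t)=q_e(t,t).$$
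Clearly $q_e(t,a)\le\tau_e(t)$. By Lemma A.1(b), the values of $\tau_e$ and $\tau_{\bar e}$ at the same point sum to at most $|h|$, almost everywhere. The function $u\mapsto(u-r)_+$ is superadditive on $[0,\infty)$. Summing over directed edges therefore gives
$$\sum_e\int_0^{w_e}(\tau_e(t)-r)_+\,\mathrm dt\le\int_{\mathbb G}(|h|-r)_+\,\mathrm d\omega.\tag{7}$$

We also have the growth property
$$q_e(t',a)\ge q_e(t,a)+t'-t\quad\text{if }q_e(t,a)>0\text{ and }t\le t'\le\min\{w_e,a\}.\tag{8}$$
Indeed, some path in $\Gamma_e$ has $\alpha<t$ and $\beta>a$. By Lemma A.1(c), every path in $\Gamma$ whose start lies in the open segment $(t,t')$ of $e$ moves forward along $e$ and ends beyond coordinate $a$. These paths have total mass at least $t'-t$, because $\mu\ge\omega$. They are counted in $q_e(t',a)$ but not in $q_e(t,a)$.

Finally, set
$$\phi_e(t,a)=\big(q_e(t,a)-(k_e-a+t)_+\big)_+,$$
and define the potentials at the tail and at the head by
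$$P_e^-=\int_{k_e-r}^\infty\phi_e(0,a)\,\mathrm da,\qquad P_e^+=\int_{w_e+k_e-r}^\infty\phi_e(w_e,a)\,\mathrm da.$$
Both are finite, since $\mathbb G$ is bounded.

**Step 2: along an edge.** We claim that
$$P_e^-+\int_{\{\text{starts on }e\}}(d-k_e)_+\,\mathrm d\pi\le P_e^++\int_0^{w_e}(\tau_e(t)-r)_+\,\mathrm dt.\tag{9}$$
Fix $a>k_e-r$, and put
$$t_1=\min\{w_e,(a-k_e)_+\},\qquad t_2=\min\{w_e,a-k_e+r\}.$$
Then $0\le t_1\le t_2\le\min\{w_e,a\}$. Let
$$m(a)=\pi\{\Gamma_e:\ 0\le\alpha<a-k_e,\ \beta>a\}=q_e(t_1,a)-q_e(0,a).$$

If $a\le k_e$, then $t_1=0$ and $m(a)=0$. If $a>k_e$, the term $(k_e-a+t)_+$ vanishes at both $t=0$ and $t=t_1$. In either case,
$$\phi_e(0,a)+m(a)=\phi_e(t_1,a).$$

Next, $\phi_e(t_1,a)\le\phi_e(t_2,a)$. This is trivial if $q_e(t_1,a)=0$. Otherwise, (8) shows that $q_e$ grows by at least $t_2-t_1$, while the subtracted term grows by at most that amount. Hence
$$\phi_e(0,a)+m(a)\le\phi_e(t_2,a).\tag{10}$$

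Integrate (10) over $a>k_e-r$. A path starting on $e$ is counted in $m(a)$ exactly when $\alpha+k_e<a<\beta$. Thus the left side integrates to the left side of (9).

On the right, the range $a\ge w_e+k_e-r$ has $t_2=w_e$ and contributes $P_e^+$. On the remaining range, $t_2=a-k_e+r$ runs through $(0,w_e)$, and
$$\phi_e(t_2,a)=(q_e(t_2,a)-r)_+\le(\tau_e(t_2)-r)_+.$$
This proves (9).

**Step 3: across a node.** We first note that
$$\sum_{e':\,e\to e'}(k_{e'}-s)_+\le(k_e-s)_+\qquad\text{for }s\ge k_e-r.\tag{11}$$
This is trivial if $e$ has no successor. Otherwise, the left side is convex in $s$, equals $r$ at $s=k_e-r$ by (3), and vanishes for $s\ge k_e$. These three facts give (11).

We claim that every node $v$ satisfies
$$\sum_{\operatorname{head}(e)=v}P_e^+\le\sum_{\operatorname{tail}(e')=v}P_{e'}^-.\tag{12}$$
For $s\ge0$, put $A_e(s)=q_e(w_e,w_e+s)$ for incoming edges and $B_{e'}(s)=q_{e'}(0,s)$ for outgoing edges. Then
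$$\sum_eA_e(s)=\sum_{e'}B_{e'}(s),$$
since both sides are the mass of the paths that pass through $v$ in their interior and continue for more than $s$. Moreover,
$$P_e^+=\int_{k_e-r}^\infty\big(A_e(s)-(k_e-s)_+\big)_+\mathrm ds,\qquad P_{e'}^-=\int_{k_{e'}-r}^\infty\big(B_{e'}(s)-(k_{e'}-s)_+\big)_+\mathrm ds.$$

We compare the integrands at a fixed $s$. Let $J$ be the set of incoming edges $e$ with $s\ge k_e-r$ and $A_e(s)>(k_e-s)_+$. If $J$ is empty, there is nothing to prove. Otherwise, fix $e_0\in J$, and let $O$ be the set of outgoing edges with $B_{e'}(s)>0$.

Since $A_{e_0}(s)>0$, Lemma A.1(a) shows that $\bar e_0\notin O$. Every $e'\in O$ is therefore a successor of $e_0$. In particular, $s\ge k_{e_0}-r\ge k_{e'}-r$, so $s$ lies in the range of integration of $P_{e'}^-$. By (11),
$$\sum_{e\in J}\big(A_e(s)-(k_e-s)_+\big)\le\sum_eA_e(s)-(k_{e_0}-s)_+\le\sum_{e'\in O}\big(B_{e'}(s)-(k_{e'}-s)_+\big).$$
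Taking positive parts of the last terms and integrating proves (12).

**Step 4: summation.** Sum (9) over all directed edges and (12) over all nodes. The potentials drop out. Using (7) and $k_e\le\kappa r$, we obtain (4).

Every $N$-function has the form $\Phi(t)=\int_{(0,\infty)}(t-r)_+\,\Phi''(\mathrm dr)$, where $\Phi''$ is a nonnegative measure. Apply this to $\Phi(\cdot/\lambda)$ and integrate (4) divided by $\kappa$. The result is
$$\int\Phi\Big(\frac{d}{\kappa\lambda}\Big)\mathrm d\pi\le\frac1\kappa\int_{\mathbb G}\Phi\Big(\frac{|h|}\lambda\Big)\mathrm d\omega\qquad\text{for all }\lambda>0.\tag{13}$$
Since $\kappa\ge1$, (13) and (2) give (5). ∎

### A.3. Proof for Theorem 3.3

We build the extremal configuration on a subtree, so that it can be reused in A.9.

**Lemma A.2.** *Let $H$ be a subtree of $(V,E)$ with $L'\ge2$ leaves, all of which are leaves of $(V,E)$. Put $\kappa'=\kappa(H)$. For all small $\varepsilon>0$, there are positive edge lengths on $(V,E)$ with sum $1$ and a probability measure $\nu$ such that, with $\mu=\omega$:*

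*(a) $|h|\le\varepsilon$ a.e., and $\omega\{h\ne0\}\le(L'-1)\varepsilon+|E|\varepsilon^2$;*

*(b) every coupling satisfies $\pi\{d\ge(\kappa'-t)\varepsilon\}\ge t\varepsilon-|E|\varepsilon^2$ for $0<t\le1$.*

*Proof.* Indices and successors are taken in $H$. Choose $e_0$ with $\kappa_{e_0}=\kappa'$, and let $o$ be its tail. Call $e_0$ *active*, and set $\theta_{e_0}=0$. A successor $e'$ of an active edge $e$ is active if
$$\theta_{e'}:=\kappa_{e'}+1-\kappa_e>0.$$
By (3), the values $\theta_{e'}$ of the active successors of $e$ sum to $1$, unless $e$ ends at a leaf.

Give each active edge with $\theta_e<1$ the length $(1-\theta_e)\varepsilon$, and let $\omega_0$ be the length measure on these edges. Give all other edges of $E$ the length $\varepsilon^2$. Let $y_1,\dots,y_m$ be the leaves at which active edges end, so that $m\le L'-1$. Prolong the edge ending at $y_1$ beyond the point $y_1$ until the total length is $1$. Set
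$$\nu=\omega-\omega_0+\varepsilon\sum_{i=1}^m\delta_{y_i}.$$

For an active edge $e$, consider the part of the tree reached from its tail through $e$, with the tail excluded. By induction from the leaves, its $(\nu-\omega)$-mass is
$$\varepsilon-(1-\theta_e)\varepsilon=\theta_e\varepsilon.$$
For $e=e_0$, this shows that $\nu$ is a probability measure and that $\omega_0$ has mass $m\varepsilon$. It also shows that $|h|$ lies between $\theta_e\varepsilon$ and $\varepsilon$ along an active edge $e$. On inactive edges and on the prolongation, $h=0$ almost everywhere. This proves (a).

For consecutive active edges, $1-\theta_{e'}=\kappa_e-\kappa_{e'}$. These differences telescope, so each $y_i$ is at distance at least $\kappa'\varepsilon$ from $o$. The $\nu$-mass at smaller distance from $o$ lies on the edges of length $\varepsilon^2$, and is at most $|E|\varepsilon^2$. The initial segment of $e_0$ of length $t\varepsilon$ has $\mu$-mass $t\varepsilon$. This proves (b). ∎

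We also use the following property of a non-doubling $\Phi$:
$$\liminf_{\varepsilon\to0}\frac{\Phi^{-1}(b/\varepsilon)}{\Phi^{-1}(a/\varepsilon)}=1\qquad\text{for }0<a<b.\tag{14}$$
To prove it, fix $\lambda>1$. The ratio $\Phi(\lambda t)/\Phi(t)$ is unbounded as $t\to\infty$, since otherwise iteration would make $\Phi$ doubling. Choose arbitrarily large $t$ at which this ratio is at least $b/a$, and set $\varepsilon=a/\Phi(t)$. The quotient in (14) is then at most $\lambda$.

Now fix $0<\eta<1$ and apply Lemma A.2 to the whole tree. For small $\varepsilon$, part (b) with $t=\eta$ gives
$$W_\Phi(\omega,\nu)\ge\frac{(\kappa-\eta)\varepsilon}{\Phi^{-1}(2/(\eta\varepsilon))}.$$
Part (a) gives $\omega\{h\ne0\}\le L\varepsilon$. Taking $k=\varepsilon^{-1}\Phi^{-1}(\eta/(L\varepsilon))$ in (1), we get
$$\mathcal{GS}_\Phi(\omega,\nu)\le\frac{(1+\eta)\varepsilon}{\Phi^{-1}(\eta/(L\varepsilon))}.$$
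By (14), the supremum in Theorem 3.3 is at least $(\kappa-\eta)/(1+\eta)$. Let $\eta\to0$. The opposite bound is Theorem 3.2. ∎

### A.4. Proof for Corollary 3.5

From each node $v$, remove the mass $\frac12\sum_{e\ni v}w_e$ and spread it with unit density over the adjacent half-edges. The resulting probability measure $\mu'$ satisfies $\mu'\ge\omega$. In particular, $\omega(\mathbb G)\le1$.

No mass moves farther than $\frac12\max_ew_e$, and the mass crossing any interior point of an edge is at most the same number. Put $b=\max_ew_e/(2\Phi^{-1}(1))$. Then $W_\Phi(\mu,\mu')\le b$, and replacing $\mu$ by $\mu'$ changes $h$ by at most $b$ in $L_\Phi(\omega)$. The triangle inequality for OW (Sturm, 2011) and (5) give
$$W_\Phi(\mu,\nu)\le b+\kappa\big(\|h\|_{L_\Phi(\omega)}+b\big).$$
Now apply (2). ∎

### A.5. Proof for Proposition 4.1

All three bounds follow by induction from the leaves.

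**Comparison with $S$.** At most one successor of $e$ has $S_{e'}=S_e$, and the others have $S_{e'}\le S_e-1$. If $\kappa_{e'}\le S_{e'}$ for all successors, then $\sum_{e'}(\kappa_{e'}+1-S_e)_+\le1$. Hence $\kappa_e\le S_e$.

Conversely, (3) gives $\kappa_e\ge\kappa_{e'}$. It also gives $\kappa_e\ge(\kappa_{e'}+\kappa_{e''}+1)/2$ for distinct successors $e',e''$. Hence $\kappa_e\ge(S_e+1)/2$.

**Comparison with $L$.** Suppose that $e$ has successors. Let $\theta_1,\dots,\theta_m$ be the positive terms in (3), belonging to $e_1,\dots,e_m$. By Jensen's inequality,
$$\sum_{i=1}^m4^{\kappa_{e_i}}=4^{\kappa_e}\sum_{i=1}^m4^{\theta_i-1}\ge4^{\kappa_e}\,m\,4^{1/m-1}\ge4^{\kappa_e}.\tag{15}$$
The last step is an equality for $m=1,2$. It holds for $m=3$ because $27>16$, and it is immediate for $m\ge4$.

By (15), the number of leaves on the head side of $e$ is at least $4^{\kappa_e-1}$. This number is at most $L-1$, which proves the bound.

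For a complete binary tree of depth $k$ with an extra root edge, $L-1=2^k$. Each level adds $\frac12$ in (3), so the extra edge has index $1+k/2$. ∎

### A.6. Proof for Corollary 4.2

Cut each edge outside the shortest-path tree at its point with two shortest paths. This produces a tree $\widehat{\mathbb G}$, in which each cut point gives two new leaves. Lift $\mu$ and $\nu$ to $\widehat{\mathbb G}$, placing any atom at a cut point on the side of the chosen shortest path.

The length measure, the function $h$ and the condition $\mu\ge\omega$ are unchanged. The gluing map $\widehat{\mathbb G}\to\mathbb G$ is $1$-Lipschitz. Thus every upper bound for OW by GST on $\widehat{\mathbb G}$ also holds on $\mathbb G$.

It remains to bound $\kappa(\widehat{\mathbb G})$. For a directed edge $e$ with head in $V$, let $N_e$ be the number of nodes of $V$ on its head side, including the head. We claim that $N_e\ge4^{\kappa_e-2}$. This is clear if $\kappa_e\le2$. Otherwise, the successors in (15) have index greater than $1$, so their heads lie in $V$. The claim then follows from (15) by induction.

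Directed edges with head outside $V$ have index $1$. Therefore $\kappa(\widehat{\mathbb G})\le2+\log_4|V|$. ∎

### A.7. Proof for Theorem 4.3

Write $g^*$ for the decreasing rearrangement of $|g|$, extended by zero to $(0,\infty)$, and put $g^{**}(s)=s^{-1}\int_0^sg^*$. We use the Hardy-Littlewood rearrangement inequality. We also use the fact that $g_1^{**}\le g_2^{**}$ implies $\|g_1\|_{L_\Phi}\le\|g_2\|_{L_\Phi}$ (Bennett & Sharpley, 1988, Chapter 2). Estimating $g^{**}-g^*$ is an established method for Sobolev inequalities (Martín et al., 2007). Here we apply it to the displacement.

**Upper bound.** Take $\pi$ from Lemma A.1. For $r\ge0$, set
$$\sigma_r(z)=\pi\{(x,y):z\in[x,y]\setminus\{x\},\ d(z,y)>r\},\qquad Z_r=\{\sigma_r>0\}.$$
By Lemma A.1(c), every path in $\Gamma$ starting in $Z_r$ has length greater than $r$. Therefore
$$\omega(Z_r)\le\mu(Z_r)\le\pi\{d>r\}.$$
Fubini's theorem and Lemma A.1(b) give
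$$\int(d-r)_+\,\mathrm d\pi=\int\sigma_r\,\mathrm d\omega\le\int_{Z_r}|h|\,\mathrm d\omega\le\int_0^{\pi\{d>r\}}h^*.$$
Here $h$ is rearranged with respect to $\omega$, and below $d$ is rearranged with respect to $\pi$.

Take $r=d^*(s)$. The left side equals $s(d^{**}(s)-d^*(s))$, and $\pi\{d>r\}\le s$. Hence
$$d^{**}(s)-d^*(s)\le h^{**}(s)\qquad\text{for }s>0.$$
The left side equals $-s(d^{**})'(s)$ almost everywhere, and $d^{**}$ vanishes at infinity. Also, $h^*$ vanishes beyond $\omega(\mathbb G)\le1$. Integration gives
$$d^{**}(s)\le\int_s^\infty h^{**}(u)\frac{\mathrm du}u=\int_0^1\frac{h^*(v)}{\max\{s,v\}}\,\mathrm dv=(Qh^*)^{**}(s).$$
Consequently,
$$W_\Phi(\mu,\nu)\le\|Qh^*\|_{L_\Phi}\le\|Q\|\,\|h\|_{L_\Theta(\omega)}\le\|Q\|\,\mathcal{GS}_\Theta(\mu,\nu).\tag{16}$$

**Lower bound.** Let $g$ be nonincreasing on $(0,1)$, bounded above by $M$ and bounded away from zero. For $\varepsilon>0$, let $n(s)$ be the least number in $\{1,2,4,\dots\}$ that is at least $s/(\varepsilon g(s))$. This is a nondecreasing step function. Let $n_1<\dots<n_J$ be its values on the intervals $(s_{j-1},s_j)$, where $0=s_0<\dots<s_J=1$.

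Build a rooted tree whose level $j$ has $n_j$ edges, each of length $(s_j-s_{j-1})/n_j$. For $j<J$, each edge of level $j$ has $n_{j+1}/n_j$ children. The total length is $1$. Let $\mu=\omega$, and let $\nu$ be uniform on the $n_J$ deepest leaves.

For a point $x$, let $s=s(x)$ be the total length lying at smaller depth. Under $\mu$, the variable $s$ is uniform on $(0,1)$. By symmetry, for almost every $x$,
$$|h(x)|=\frac1{n(s)}-\frac{1-s}{n(s)}=\frac{s}{n(s)}\le\varepsilon g(s).$$
Thus $\mathcal{GS}_\Theta(\mu,\nu)\le2\varepsilon\|g\|_{L_\Theta}$ by (2).

The distance from $x$ to the support of $\nu$ is $\int_s^1\mathrm du/n(u)$. For $u\ge\varepsilon M$, we have $n(u)\le2u/(\varepsilon g(u))$. Therefore
$$W_\Phi(\mu,\nu)\ge\tfrac\varepsilon2\,\big\|\mathbf 1_{(\varepsilon M,1)}\,Qg\big\|_{L_\Phi}.$$
Letting $\varepsilon\to0$, monotone convergence gives
$$\|Qg\|_{L_\Phi}\le4\,C(\Phi,\Theta)\,\|g\|_{L_\Theta}.\tag{17}$$

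Now let $g\in L_\Theta$ be arbitrary. The kernel $1/\max\{s,v\}$ is nonincreasing in $v$, so $(Q|g|)^{**}\le(Qg^*)^{**}$. Hence $\|Qg\|_{L_\Phi}\le\|Qg^*\|_{L_\Phi}$. Apply (17) to $\min\{g^*,M\}+1/M$ and let $M\to\infty$. This proves $\|Q\|\le4\,C(\Phi,\Theta)$.

**The criterion.** For $N$-functions $\Theta$ and $\Phi$, the operator $Q:L_\Theta(0,1)\to L_\Phi(0,1)$ is bounded if and only if (6) holds for some $c,t_0>0$ (Cianchi, 2014; it is condition (3.1b) in Breit et al., 2017). This completes the proof. ∎

### A.8. Proof for Corollary 4.4

*Part 1.* Condition (6) with $\Theta=\Phi$ is equivalent to doubling (Breit et al., 2017, Remark 3.5). Necessity also follows directly from Theorem 3.3, since $\kappa$ is unbounded over trees.

*Part 2.* For large $s$, the function $\widetilde\Theta(s)$ is comparable to $s(\log s)^{1/q}$. For large $t$, the left side of (6) is thus comparable to $t(\log t)^{(q+1)/q}$. Up to constants, this is the complementary function of an $N$-function growing as $\exp(t^{q/(q+1)})$. Passing to complementary functions reverses domination near infinity, which gives the stated condition.

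*Part 3.* We have $\widetilde\Theta(s)/s\to\infty$, so the left side of (6) grows faster than $t\log t$. However, $\widetilde\Phi_1(t)$ and $\widetilde\Phi_2(t)$ are both $O(t\log t)$. ∎

### A.9. Proof for Proposition 4.5

Inequality (13) with $\Phi(t)=t^p$ gives $C_p\le\kappa^{1-1/p}$. The first inequality in (16) and Hardy's inequality $\|Qg\|_p\le p\|g\|_p$ give $C_p\le p$.

For the lower bound, put $j=\min\{S,\lceil p\rceil\}$. Then $j\ge\min\{\kappa,p\}$ by Proposition 4.1.

Start from an edge with $S_e\ge j$. If $j\ge2$, follow successors of value at least $j$ for as long as possible. The last such edge has two successors of value $j-1$. Repeat from both of them, and finally prolong all ends, including the initial one, to leaves. This produces a subtree $H$ that is a subdivision of the complete binary tree of depth $j-1$ with an extra root edge. Subdivision does not change the index, so $\kappa(H)=(j+1)/2$ and $L'-1=2^{j-1}$.

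Apply Lemma A.2 to $H$ and let $\varepsilon\to0$. Part (a) gives
$$\mathcal S_p^p\le(1+o(1))\,2^{j-1}\varepsilon^{p+1}.$$
Part (b) and Jensen's inequality give
$$W_p^p\ge(1-o(1))\,\varepsilon^{p+1}\int_0^1\Big(\frac{j+1}2-t\Big)^p\mathrm dt\ge(1-o(1))\,\varepsilon^{p+1}\Big(\frac j2\Big)^p.$$
Since $j-1\le p$, we conclude that $C_p\ge j/4$. ∎

### A.10. Proof for Proposition 4.6

**Upper bound.** Let $\pi$ be any coupling, and let $z$ be an interior point of an edge. For one of the two sides of $z$, the paths that start on that side and contain $z$ have mass at least $|h(z)|$.

That side is covered by at most $L-1$ paths from $z$ to leaves. Since $\mu\le\omega$, its part within distance $r$ of $z$ has $\mu$-mass at most $(L-1)r$. Thus
$$\big(|h(z)|-(L-1)r\big)_+\le\pi\{(x,y):z\in[x,y],\ d(x,z)>r\}.$$
The right side has $\omega$-integral $\int(d-r)_+\,\mathrm d\pi$. As in the derivation of (13), it follows that
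$$\int\Phi\Big(\frac{|h|}{(L-1)\lambda}\Big)\mathrm d\omega\le\frac1{L-1}\int\Phi\Big(\frac d\lambda\Big)\mathrm d\pi.$$
For $\lambda>W_\Phi(\mu,\nu)$, choose $\pi$ so that the last integral is at most $1$. Taking $k=1/((L-1)\lambda)$ in (1) gives $\mathcal{GS}_\Phi(\mu,\nu)\le L\lambda$.

**Lower bound.** If $L=2$, then $\kappa=1$, and the claim follows from (5) with $\mu=\omega$. Suppose that $L\ge3$, and fix $0<\eta<1$.

Give $L-1$ of the leaf edges the length $\varepsilon$, and all inner edges the length $\varepsilon^2$. Choose the length of the last leaf edge so that the total is $1$. Let $\mu=\omega$. Obtain $\nu$ by moving the mass of the $L-1$ short leaf edges to the point of the long edge at distance $\eta\varepsilon$ from its inner end.

For small $\varepsilon$, this moves a mass $(L-1)\varepsilon$ by at most $(1+2\eta)\varepsilon$. Also, $|h|=(L-1)\varepsilon$ on a segment of length $\eta\varepsilon$. Hence
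$$W_\Phi(\mu,\nu)\le\frac{(1+2\eta)\varepsilon}{\Phi^{-1}\big(1/((L-1)\varepsilon)\big)},\qquad\mathcal{GS}_\Phi(\mu,\nu)\ge\frac{(L-1)\varepsilon}{\Phi^{-1}\big(1/(\eta\varepsilon)\big)}.$$
By (14), any valid constant is at least $(L-1)/(1+2\eta)$. Let $\eta\to0$. ∎
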